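# Quadratically Perturbed Chance Constraints with Fitted Distribution: Localization of the t-Distribution and the Sharp Outage Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic chance constraint with a fitted t-distribution is usually made tractable by a moment inequality. The unimodality-based inequality used so far is conservative, and it requires the quadratic form to annihilate the mean. In this paper, the best possible inequality is determined. First, a localization theorem is proved for every degree of freedom $\nu>2$: two strict expectation inequalities, with lower semicontinuous integrands of growth order below $\nu$, that hold for a multivariate t-distribution also hold for a t-distribution with the same $\nu$ supported on a line. Next, it is shown that among positive semidefinite quadratic forms with a given expectation, the outage is largest in dimension one, whatever the location and covariance. The worst case is centered exactly when the threshold is at least three times the expectation in the real field, or twice the expectation in the circular complex field, for every $\nu>2$. For real Gaussian vectors, the centered bound holds in the same range for every norm. Finally, with the resulting optimal convex approximations, a Gaussian fit with finite divergence outperforms every fixed inexact t-fit when the outage target is small.

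**Index Terms**

Chance-constrained programming, t-distribution, localization, sharp tail inequality, convex safe approximation.

## I. Introduction

Many designs under uncertainty require a squared error to stay below a target with high probability. Power control and transceiver design with imperfect channel knowledge are typical examples [1], [2]. Since this probability is hard to optimize, it is replaced by a tractable upper bound, which gives a safe approximation [3].

For non-Gaussian uncertainty, He [1] fits a t-distribution and pays for the Kullback-Leibler (KL) mismatch through a regularized outage probability (see also [4]). The quadratic form is shown to be unimodal when its matrix annihilates the mean, and the Vysochanskii-Petunin (V-P) inequality is applied. In the resulting convex formulation, the fit with the smaller divergence has the larger feasible set [1, Corollary 3]. However, the V-P inequality treats all unimodal laws alike, so it cannot distinguish the tails of the two fits. This raises the question studied here: *what is the largest outage of a t-perturbed quadratic form with a given expectation, and which fit is better when this exact value is used?*

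Partial answers are known in the Gaussian case. For centered real Gaussian forms, Székely and Bakirov [5] showed that the worst case is a normalized chi-square, whose number of degrees of freedom depends on the threshold. Related results for sums of central gamma variables are in [6]. For one real Gaussian variable with a given second moment, Kaplan and Liu [7] found that bias does not increase the tail at confidence levels above 91.7%. The Bernstein-type inequality [8] allows any mean and dimension, but it is not sharp. None of these results gives the sharp bound for noncentral vectors or for t-distributions. Unimodality cannot be assumed there, since a real noncentral form can be bimodal [9].

The approach here is localization, which reduces two integral inequalities to a line [10]. Its version for $s$-concave measures [11] produces power-law densities on segments. These lie outside the t family, so the resulting bounds need not be attained within it. Eldan's stochastic localization [12] stays within the Gaussian family, and it can be steered to preserve one expectation until rank one is reached [13]. The Gaussian case of Theorem 1 is essentially that idea. The new point is that a t-distribution can be localized within its own family, without changing its degree of freedom (DoF).

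The rest of the paper is arranged as follows. Section II states the problem, and Section III proves the localization theorem. Section IV gives the sharp outage bounds. Section V derives the optimal safe approximation and compares the fits. An application is given in Section VI, and Section VII concludes.

*Notation:* $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with real dimension $k=1$ or $k=2$. Accordingly, $\mathcal J=\{1\}$ or $\mathcal J=\{1,\mathrm i\}$. The symbols $(\cdot)^H$, $\|\cdot\|_2$ and $\|\cdot\|_F$ denote the conjugate transpose and the Euclidean and Frobenius norms. Derivatives are always taken over the reals. The first and second derivatives of $U$ in the direction $\mathbf V$ are $U'[\mathbf V]$ and $U''[\mathbf V]$, and $f''[\cdot,\cdot]$ is the Hessian bilinear form. Finally, $u_\pm=\max\{\pm u,0\}$.

## II. Problem Formulation

**Definition 1.** For $2<\nu<\infty$, let $c=(\nu-2)/k$. A *standard* vector $\mathbf z\in\mathbb F^N$ has density proportional to

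$$(c+\|\mathbf z\|_2^2)^{-(\nu+kN)/2}. \tag{1}$$

For $\nu=\infty$, its density is proportional to $\exp(-k\|\mathbf z\|_2^2/2)$. A *$t_\nu$ vector* is any $\mathbf y=\mathbf b+\mathbf K\mathbf z$ with $\mathbf b\in\mathbb F^n$ and $\mathbf K\in\mathbb F^{n\times N}$.

A standard scalar is denoted by $z$, and $\mathbb E|z|^2=1$. If $\operatorname{rank}\mathbf K\le1$, then $\mathbf y$ has the law of $\mathbf b+\mathbf vz$ for some $\mathbf v$. For $\mathbb F=\mathbb C$, these are the circular distributions. A complex t or Gaussian vector with nonzero relation matrix is covered by $\mathbb F=\mathbb R$, after stacking its real and imaginary parts.

Let the uncertainty $\mathbf x$ have true density $f_0$. Let $f_1$ be a fitted $t_\nu$ density with mean $\boldsymbol\mu$, covariance $\boldsymbol\Sigma$ and divergence $d=D(f_0\|f_1)$. By [1, Section II], the outage under $f_0$ is at most $p$ if

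$$\mathbb P_{f_1}\{\|\mathbf L(\mathbf w)\mathbf x\|_2^2\ge\varepsilon\}\le\phi(p,d). \tag{2}$$

Here $\varepsilon>0$, and $\mathbf L(\mathbf w)$ is affine in the decision $\mathbf w$. Eliminating the auxiliary variable from [1, (15), (19)] shows that $\phi=\phi(p,d)\in(0,p]$ solves

$$d=p\ln\frac p\phi+(1-p)\ln\frac{1-p}{1-\phi}. \tag{3}$$

The goal is the largest constant $C$ such that

$$\mathbb E\|\mathbf L(\mathbf w)\mathbf x\|_2^2=\|\mathbf L(\mathbf w)\boldsymbol\mu\|_2^2+\|\mathbf L(\mathbf w)\boldsymbol\Sigma^{1/2}\|_F^2\le C\varepsilon \tag{4}$$

implies (2) for all $\mathbf L$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$. For $\phi\le1/4$, the approximation in [1, (63)] uses $C=2\phi$ together with the restriction $\mathbf L(\mathbf w)\boldsymbol\mu=\mathbf 0$.

## III. Localization Property of the t-Distribution

### A. Two Differential Identities

Fix a finite $s$ with $2\le s<\nu$. A smooth function $f:\mathbb F^n\to\mathbb R$ is called *regular* if its derivatives of order $j=0,1,2$ are $O((1+\|\mathbf y\|_2)^{s-j})$.

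In this subsection, $\nu<\infty$. Put

$$\tilde{\mathbf z}=\begin{bmatrix}\sqrt c\\ \mathbf z\end{bmatrix},\qquad \mathbf M=[\,\mathbf b/\sqrt c\;\;\mathbf K\,],\qquad U(\mathbf M)=\mathbb Ef(\mathbf M\tilde{\mathbf z}),$$

so that $\mathbf y=\mathbf M\tilde{\mathbf z}$. For regular $f$, dominated convergence shows that $U$ is twice continuously differentiable. For $\mathbf v\in\mathbb F^n$, define

$$\Delta_{\mathbf v}U=\sum_{j=0}^N\sum_{\omega\in\mathcal J}U''[\omega\mathbf v\mathbf u_j^H], \tag{5}$$

where $\mathbf u_0,\dots,\mathbf u_N$ is an orthonormal basis of $\mathbb F^{N+1}$. This is the trace of the real quadratic form $\mathbf u\mapsto U''[\mathbf v\mathbf u^H]$, so it does not depend on the basis.

**Lemma 1.** *Let $f$ be regular.*

*(a) If $\mathbf v=\mathbf K\mathbf e$, then*

$$\Delta_{\mathbf v}U=(\nu+kN-2)\,U'\big[\,[\mathbf 0\;\;\mathbf v\mathbf e^H]\,\big]. \tag{6}$$

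*(b) Let $N\ge2$ and $\mathbf v_1,\mathbf v_2\in\mathbb F^n$. For every $\omega\in\mathcal J$, consider the directions*

$$\begin{gathered}\omega\mathbf v_i\mathbf u_j^H\quad(i=1,2;\ j\ne1,2),\\ \omega\mathbf v_1\mathbf u_1^H-\bar\omega\mathbf v_2\mathbf u_2^H,\qquad \omega\mathbf v_1\mathbf u_2^H+\bar\omega\mathbf v_2\mathbf u_1^H.\end{gathered} \tag{7}$$

*The sum of $U''$ over all these directions is $\Delta_{\mathbf v_1}U+\Delta_{\mathbf v_2}U$. Part (b) also holds for the function $\|\mathbf b\|_2^2$ in place of $U$.*

*Proof:* (a) For $\xi\in\mathbb F$, rotation invariance of the trace gives

$$\sum_\omega f''[\omega\xi\mathbf v,\omega\xi\mathbf v]=|\xi|^2\sum_\omega f''[\omega\mathbf v,\omega\mathbf v].$$

Taking $\xi=\xi_j:=\mathbf u_j^H\tilde{\mathbf z}$ and summing over $j$ yields

$$\Delta_{\mathbf v}U=\sum_\omega\mathbb E\big\{(c+\|\mathbf z\|_2^2)f''(\mathbf y)[\omega\mathbf v,\omega\mathbf v]\big\}.$$

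The last factor is the derivative of $F(\mathbf z)=f'(\mathbf y)[\omega\mathbf v]$ in the direction $\omega\mathbf e$. Integration by parts against (1) gives

$$\mathbb E\big\{(c+\|\mathbf z\|_2^2)F'[\omega\mathbf e]\big\}=(\nu+kN-2)\,\mathbb E\big\{\operatorname{Re}(\bar\omega\mathbf e^H\mathbf z)F\big\},$$

because the boundary term at radius $R$ is $O(R^{s-\nu})$. Since $\sum_\omega\omega\operatorname{Re}(\bar\omega\mathbf e^H\mathbf z)=\mathbf e^H\mathbf z$, (6) follows.

(b) After expansion, the unmixed terms add up to $\Delta_{\mathbf v_1}U+\Delta_{\mathbf v_2}U$. The mixed terms add up to $2\mathbb E\{B(\xi_2,\xi_1)-B(\xi_1,\xi_2)\}$, where

$$B(\xi,\xi')=\sum_\omega f''(\mathbf y)[\omega\xi\mathbf v_1,\bar\omega\xi'\mathbf v_2].$$

The form $B$ is real bilinear. For $\mathbb F=\mathbb C$, substitution also gives $B(\mathrm i\xi,\xi')=B(\xi,\mathrm i\xi')$. Thus $B(\xi,\xi')=B(\xi\xi',1)$ in both fields, and the mixed terms cancel.

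The cancellation holds for each fixed $\tilde{\mathbf z}$. Choosing $\tilde{\mathbf z}=(\sqrt c,\mathbf 0)$ and $f=\|\cdot\|_2^2$ proves the last statement. ■

*Remark 1.* Identity (6) is an anisotropic form of the extension equation whose Poisson kernel is the t density [14]. The cancellation in (b) is of the type of John's ultrahyperbolic equation [15]. Together, they allow a maximum principle to be applied along a constraint surface.

### B. Reduction to a Line

**Theorem 1.** *Let $2<\nu\le\infty$. Let $g_1,g_2:\mathbb F^n\to\mathbb R$ be lower semicontinuous, with $|g_i(\mathbf y)|=O(1+\|\mathbf y\|_2^s)$ for some $s<\nu$. If a $t_\nu$ vector $\mathbf y$ satisfies*

$$\mathbb Eg_1(\mathbf y)>0,\qquad \mathbb Eg_2(\mathbf y)>0, \tag{8}$$

*then (8) also holds for some vector $\mathbf b+\mathbf vz$, where $z\in\mathbb F$ is a standard scalar with the same $\nu$.*

*Proof:* We may take $s\ge2$. For a large constant $a$, the function $g_i+a(1+\|\cdot\|_2^2)^{s/2}$ is nonnegative and lower semicontinuous. Its expectation is therefore the supremum of the expectations of its smooth, compactly supported minorants. Hence each $g_i$ can be replaced by a smaller function that is regular and bounded above, while (8) is kept.

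Assume first that $\nu<\infty$. For $\eta>0$, define

$$H_i(\mathbf M)=\mathbb Eg_i(\mathbf M\tilde{\mathbf z})-\eta\big(\|\mathbf b\|_2^2+2\|\mathbf K\|_F^2\big).$$

For small $\eta$, the function $\min\{H_1,H_2\}$ is positive somewhere. It tends to $-\infty$ at infinity, so it has a maximizer, and (8) holds there. It remains to show that $\operatorname{rank}\mathbf K\le1$ at this maximizer. Suppose that $\operatorname{rank}\mathbf K\ge2$.

Since $\mathbb E\|\mathbf y\|_2^2=\|\mathbf b\|_2^2+\|\mathbf K\|_F^2$, every combination $H=\lambda H_1+(1-\lambda)H_2$ with $\lambda\in\mathbb R$ has the form

$$H=\mathbb Ef(\mathbf y)+\eta\|\mathbf b\|_2^2$$

with regular $f$. The direction on the right of (6) does not change $\mathbf b$. Therefore,

$$H'=0\quad\Longrightarrow\quad\Delta_{\mathbf v}H=2\eta kc\|\mathbf v\|_2^2>0\quad\text{for all }\mathbf 0\ne\mathbf v\in\operatorname{range}\mathbf K. \tag{9}$$

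Let $G=H_1-H_2$. There are three cases at the maximizer.

*Case 1: $G\ne0$.* The smaller of $H_1$ and $H_2$ has a local maximum, which contradicts (9).

*Case 2: $G=0$ and $G'\ne0$.* The point maximizes $H_1$ on the hypersurface $G=0$. By the first- and second-order Lagrange conditions, some combination $H$ satisfies

$$H'=0,\qquad H''[\mathbf V]\le0\ \text{ whenever }G'[\mathbf V]=0. \tag{10}$$

Write $G'[\mathbf V]=\operatorname{Re}\operatorname{Tr}(\boldsymbol\Gamma^H\mathbf V)$, so that $G'[\omega\mathbf v\mathbf u^H]=\operatorname{Re}(\omega\mathbf u^H\boldsymbol\Gamma^H\mathbf v)$.

If $\boldsymbol\Gamma^H\mathbf v=\mathbf 0$ for some nonzero $\mathbf v\in\operatorname{range}\mathbf K$, then $G'$ vanishes on all directions in (5). Thus (10) gives $\Delta_{\mathbf v}H\le0$, contrary to (9).

Otherwise, $\boldsymbol\Gamma^H$ is injective on $\operatorname{range}\mathbf K$. Choose $\mathbf v_1,\mathbf v_2$ in this range such that $\mathbf u_1=\boldsymbol\Gamma^H\mathbf v_1$ and $\mathbf u_2=\boldsymbol\Gamma^H\mathbf v_2$ are orthonormal, and complete the basis. Then $G'[\omega\mathbf v_i\mathbf u_j^H]$ equals $\operatorname{Re}\omega$ for $i=j$ and zero otherwise. Hence $G'$ vanishes on all directions in (7). Lemma 1(b) and (10) give $\Delta_{\mathbf v_1}H+\Delta_{\mathbf v_2}H\le0$, again contrary to (9).

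*Case 3: $G=0$ and $G'=0$.* The common gradient of $H_1$ and $H_2$ vanishes, since otherwise both could be increased. Fix a nonzero $\mathbf v\in\operatorname{range}\mathbf K$. By (9), $\Delta_{\mathbf v}G=0$ and $\Delta_{\mathbf v}H_1>0$. A real quadratic form of trace zero has zero diagonal in some orthonormal basis. Applying this to $\mathbf u\mapsto G''[\mathbf v\mathbf u^H]$, we find a direction $\mathbf V$ with $H_1''[\mathbf V]=H_2''[\mathbf V]>0$. Both functions increase along $\mathbf V$, a contradiction.

For $\nu=\infty$, use $(\mathbf b,\mathbf K)$ as the parameter and the same functions $H_i$. Let $\Delta_{\mathbf v}$ now be the sum of the second derivatives in $\mathbf b$ along $\omega\mathbf v$, $\omega\in\mathcal J$. For $\mathbf v=\mathbf K\mathbf e$, Gaussian integration by parts shows that $\Delta_{\mathbf v}U$ is $k$ times the derivative of $U$ in $\mathbf K$ along $\mathbf v\mathbf e^H$. Thus (9) holds with $c$ replaced by one. Cases 1 and 3 follow as before, using these directions. In Case 2, choose a nonzero $\mathbf v\in\operatorname{range}\mathbf K$ that is $\mathbb F$-orthogonal to $\nabla_{\mathbf b}G$. Then (10) gives $\Delta_{\mathbf v}H\le0$, a contradiction. ■

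In [1, (53)], moments of any order $r$ and indefinite forms are allowed. Their optimal constants also reduce to a scalar problem.

**Corollary 1.** *Let $2<\nu\le\infty$ and $0<2r<\nu$. Suppose that*

$$\mathbb E|Q|^r<R\quad\Longrightarrow\quad\mathbb P\{Q>1\}\le\phi$$

*holds for all $Q=\alpha_2|z|^2+\operatorname{Re}(\alpha_1z)+\alpha_0$ with $\alpha_0,\alpha_2\in\mathbb R$ and $\alpha_1\in\mathbb F$. Then it holds for $Q=\mathbf y^H\mathbf A\mathbf y$, for every $t_\nu$ vector $\mathbf y$ and every Hermitian $\mathbf A$.*

*Proof:* Apply Theorem 1 to $R-|Q|^r$ and $\mathbf 1_{\{Q>1\}}-\phi$. ■

## IV. Sharp Outage Bounds

### A. Positive Semidefinite Quadratic Forms

For $0<m<1$, define

$$V_\nu(m)=\max_{0\le\beta\le\sqrt m}\mathbb P\big\{|\beta+\sqrt{m-\beta^2}\,z|\ge1\big\}. \tag{11}$$

This function is continuous, and scaling shows that it is strictly increasing.

**Lemma 2.** *For every $2<\nu\le\infty$, the maximum in (11) is attained at $\beta=0$ if and only if $m\le k/(k+2)$.*

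*Proof:* See Appendix A. ■

**Theorem 2.** *Let $2<\nu\le\infty$ and $\tau>1$. Every $t_\nu$ vector $\mathbf y$ that is not identically zero, with any dimension, location and covariance, satisfies*

$$\mathbb P\{\|\mathbf y\|_2^2\ge\tau\,\mathbb E\|\mathbf y\|_2^2\}\le V_\nu(1/\tau). \tag{12}$$

*Equality is attained by a scalar. The bound equals $\mathbb P\{|z|^2\ge\tau\}$ if and only if $\tau\ge3$ in the real field, or $\tau\ge2$ in the circular complex field.*

*Proof:* Normalize $\mathbb E\|\mathbf y\|_2^2=m=1/\tau$. The event $\|\mathbf y\|_2=1$ has probability zero, because $\|\mathbf y\|_2^2-1$ is a nonzero polynomial in the real coordinates of $\mathbf z$.

Suppose that (12) fails. After shrinking $\mathbf y$ slightly, we have

$$\mathbb E\|\mathbf y\|_2^2<m,\qquad\mathbb P\{\|\mathbf y\|_2>1\}>V_\nu(m).$$

By Theorem 1, the same holds for some $\mathbf y=\mathbf b+\mathbf vz$, and necessarily $\mathbf v\ne\mathbf 0$. Split $\mathbf b$ into components parallel and orthogonal to $\mathbf v$. By the symmetry of $z$, the variable $\|\mathbf y\|_2^2$ has the law of $a+|\beta+\sigma z|^2$, where $a,\beta,\sigma\ge0$ and $a+\beta^2+\sigma^2<m$.

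The scalar $y'=(\beta+\sigma z)/\sqrt{1-a}$ therefore satisfies

$$\mathbb P\{|y'|>1\}>V_\nu(m),\qquad\mathbb E|y'|^2<\frac{m-a}{1-a}\le m.$$

This contradicts (11) and the monotonicity of $V_\nu$. The remaining statements follow from (11) and Lemma 2. ■

In the circular complex field with $\tau\ge2$, the bound is

$$V_\nu(1/\tau)=\Big(1+\frac{2\tau}{\nu-2}\Big)^{-\nu/2},\qquad V_\infty(1/\tau)=e^{-\tau}. \tag{13}$$

*Remark 2.* If a real Gaussian vector is known to be centered, the best bound is that of [5], which equals $\mathbb P\{z^2\ge\tau\}$ already for $\tau\ge1.54$. Theorem 2 shows that allowing a mean moves this threshold to exactly $3$.

### B. Gaussian Vectors with an Arbitrary Norm

A joint outage of several users involves a maximum of Euclidean norms. Theorem 1 applies to such constraints as well.

**Theorem 3.** *Let $\mathbf y\in\mathbb R^n$ be Gaussian and not identically zero, with any mean and covariance. Let $\|\cdot\|$ be any norm and $z\sim\mathcal N(0,1)$. Then*

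$$\mathbb P\{\|\mathbf y\|^2\ge\tau\,\mathbb E\|\mathbf y\|^2\}\le\mathbb P\{z^2\ge\tau\}\qquad\text{for all }\tau\ge3. \tag{14}$$

*For each $\tau\in(1,3)$, the inequality fails for some scalar Gaussian.*

*Proof:* See Appendix B. ■

*Remark 3.* For general norms, no threshold works for all $\nu>2$. Take $\mathbf y=(a,(1-a)z/\sqrt\tau)$ with the $\ell_1$ norm. Then $\|\mathbf y\|\ge1$ exactly when $z^2\ge\tau$. If $\mathbb E|z|<\tau^{-1/2}$, then $\mathbb E\|\mathbf y\|^2<1/\tau$ for small $a>0$, so the analogue of (14) fails. This condition holds when $\nu$ is close to $2$.

## V. Safe Approximations

### A. Optimal Convex Formulation

The function $V_\nu$ tends to zero as $m\to0$. Taking $\beta=m$ in (11) shows that its limit as $m\to1$ is at least $1/2$. Hence $C_\nu(\phi):=V_\nu^{-1}(\phi)$ is defined for $0<\phi<1/2$.

**Corollary 2.** *For $\phi=\phi(p,d)<1/2$, the convex constraint (4) with $C=C_\nu(\phi)$ implies (2), with no restriction on $\mathbf L(\mathbf w)\boldsymbol\mu$. No larger constant does so for all problem data.*

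*If $\phi\le\mathbb P\{|z|^2\ge1+2/k\}$, then $1/C_\nu(\phi)$ is the upper $\phi$-quantile of $|z|^2$, and $C_\nu(\phi)\ge2\phi$. In this range, the circular complex constants are*

$$C_\nu(\phi)=\frac{2}{(\nu-2)(\phi^{-2/\nu}-1)},\qquad C_\infty(\phi)=\frac1{\ln(1/\phi)}. \tag{15}$$

*Proof:* Apply Theorem 2 to $\mathbf y=\mathbf L(\mathbf w)\mathbf x$. The scalar maximizer in (11) excludes a larger constant. The variable $|z|^2$ has mean one and a decreasing density, so its tail function is convex. Integrating the tail over $[0,2\tau]$ gives $2\tau\,\mathbb P\{|z|^2\ge\tau\}\le1$, which yields $C_\nu(\phi)\ge2\phi$. ■

For example, (15) applies up to $\phi=0.135$ for the Gaussian fit and up to $\phi=0.129$ for $\nu=8$.

### B. Feasible Set Comparison

Let a $t_\nu$ fit and a Gaussian fit over the same field have the same first and second moments, and divergences $d_t$ and $d_g$. Their optimal safe sets $\mathcal W_t^*$ and $\mathcal W_g^*$ are given by (4) with

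$$C_t=C_\nu(\phi(p,d_t)),\qquad C_g=C_\infty(\phi(p,d_g)).$$

The two sets are nested according to these constants.

**Theorem 4.** *Fix $2<\nu<\infty$ and $d_t,d_g\in(0,\infty)$. As $p\to0$,*

$$C_g\sim\frac{kp}{2d_g},\qquad C_t=\Theta\big(p^{2/\nu}e^{-2d_t/(\nu p)}\big). \tag{16}$$

*Consequently, $\mathcal W_t^*\subseteq\mathcal W_g^*$ for all sufficiently small $p$, even if $d_t<d_g$. For fixed dimension and sufficiently small $p$, the set $\mathcal W_g^*$ also contains every $\mathbf w$ with $\mathbf L(\mathbf w)\boldsymbol\mu=\mathbf 0$ that satisfies the exact t-fitted constraint (2).*

*Proof:* The last term of (3) lies in $[-p,0]$. Therefore,

$$p\,e^{-1-d/p}\le\phi(p,d)\le p\,e^{-d/p}.$$

As $\tau\to\infty$, the Gaussian tail satisfies $-\ln\mathbb P\{|z|^2\ge\tau\}\sim k\tau/2$, while the $t_\nu$ tail is $\Theta(\tau^{-\nu/2})$. The quantile formula in Corollary 2 now gives (16), and hence $C_t/C_g\to0$.

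For the last statement, let $\lambda$ be the largest eigenvalue of the covariance of the centered vector $\mathbf y=\mathbf L(\mathbf w)\mathbf x$ over $\mathbb F$. Projecting on its eigenvector shows that (2) forces

$$\mathbb P\{\lambda|z|^2\ge\varepsilon\}\le\phi(p,d_t).$$

For small $p$, this means $\lambda\le C_t\varepsilon$. If $\mathbf x\in\mathbb F^N$, it follows that $\mathbb E\|\mathbf y\|_2^2\le NC_t\varepsilon\le C_g\varepsilon$ for small $p$. ■

## VI. Application in Wireless Communication System

In the downlink model of [1], the $j$th user has channel $\mathbf H_j$, equalizer $\mathbf F_j$, stream selector $\mathbf D_j$ and noise covariance $\mathbf R_j$. With precoder $\mathbf G$, its mean square error is

$$\|\mathbf F_j\mathbf H_j\mathbf G-\mathbf D_j\|_F^2+\operatorname{Tr}(\mathbf F_j\mathbf R_j\mathbf F_j^H).$$

Let the fitted channel have mean $\hat{\mathbf H}_j$ and covariance $\boldsymbol\Sigma_j$. The first term is then the squared norm of a $t_\nu$ vector. When the noise term is below the target $\varepsilon_j$ and $p_j<1/2$, Theorem 2 gives the safe constraint

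$$\|\mathbf F_j\hat{\mathbf H}_j\mathbf G-\mathbf D_j\|_F^2+\|(\mathbf G^T\otimes\mathbf F_j)\boldsymbol\Sigma_j^{1/2}\|_F^2\le C_\nu(\phi(p_j,d_j))\big(\varepsilon_j-\operatorname{Tr}(\mathbf F_j\mathbf R_j\mathbf F_j^H)\big). \tag{17}$$

For fixed equalizer directions, this leads to the second-order cone program (G1) of [1] with a different constant. That program is thus also valid for t-fits and noncircular fits. The zero-forcing equations $\mathbf F_j\hat{\mathbf H}_j\mathbf G=\mathbf D_j$ are no longer needed.

Table I evaluates (3) and (15) for circular fits with $\nu=8$. The divergences $d_t=0.005$ and $d_g=0.02$ are illustrative choices, not simulation results.

**Table I.** The constant $C$ in (4).

| $p$ | V-P, Gaussian | V-P, $t_8$ | Optimal, Gaussian | Optimal, $t_8$ |
|---|---|---|---|---|
| $0.1$ | $0.10$ | $0.15$ | $0.34$ | $0.36$ |
| $0.01$ | $1.1\times10^{-3}$ | $6.1\times10^{-3}$ | $0.13$ | $0.10$ |
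| $0.001$ | $1.5\times10^{-12}$ | $5.0\times10^{-6}$ | $0.036$ | $0.014$ |

The V-P constants favor the t-fit in every row. With the optimal constants, the order has already reversed at $p=0.01$, although the Gaussian divergence is four times as large.

## VII. Conclusions

For every $\nu>2$, the multivariate t-distribution has been shown to admit localization to a line with the same DoF. This gives the exact worst-case outage of a positive semidefinite quadratic form with a given expectation and arbitrary location. The transition to a centered worst case occurs at a threshold that does not depend on the DoF. The resulting convex approximation has the best possible constant and needs no zero-forcing condition. It also shows that the fitted distribution should be chosen with the outage target in view, since the divergence alone does not determine the better fit.

## Appendix A: Proof of Lemma 2

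For $0<\beta<\sqrt m$, let $\sigma^2=m-\beta^2$, and let $\pi_\beta$ be the density of $y=\beta+\sigma z$. As $\beta$ increases, $y$ moves with velocity $1-\beta(y-\beta)/\sigma^2$. On $|y|=1$, the outward component is $(mw-\beta)/\sigma^2$, where $w=\operatorname{Re}y$. Hence

$$\frac{d}{d\beta}\mathbb P\{|y|\ge1\}=\frac1{\sigma^2}\int_{|y|=1}(mw-\beta)\pi_\beta(y). \tag{18}$$

The integral uses counting measure for $k=1$ and arc length for $k=2$. Put $r=\beta/m$, and let $\rho(r)$ be the mean of $w$ under the normalized restriction of $\pi_\beta$ to $|y|=1$. Then (18) has the sign of $\rho(r)-r$. This is negative for $r\ge1$, so only $0<r<1$ needs attention.

*1) A Riccati equation.* Let $\nu<\infty$ and $q=(\nu+k)/2$. On $|y|=1$, the density is proportional to $(1-\zeta w)^{-q}$, where

$$\zeta=\frac{2\beta}{1+\beta^2+c\sigma^2}=\frac{2mr}{a_0+a_1r^2}\in(0,1),\qquad a_0=1+cm,\quad a_1=(1-c)m^2.$$

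Thus $\rho=R(\zeta)$, where $R$ is the mean of $w$ under this weight. The weights have a monotone likelihood ratio, so $R$ is increasing, and $R(0)=0$.

Let $J_j=\int w^j(1-\zeta w)^{-q-1}\big/\int(1-\zeta w)^{-q}$. Then

$$J_0-\zeta J_1=1,\qquad J_1-\zeta J_2=R,\qquad q\zeta(J_0-J_2)=(k-1)R.$$

The last identity is trivial for $k=1$ and is an integration by parts on the circle for $k=2$. Solving gives $q(1-\zeta^2)J_1=q\zeta+(q-k+1)R$. Since $R'=q(J_2-RJ_1)$, we obtain

$$(1-\zeta^2)R'=q-(k-1)R/\zeta-(q-k+1)R^2. \tag{19}$$

The right side decreases in $R\ge0$.

*2) Sufficiency.* For fixed $r<1$, the quantity $2r/\zeta=1/m+c+(1-c)mr^2$ decreases in $m\in(0,1)$. It therefore suffices to prove $\rho(r)<r$ at $m=k/(k+2)$. At this value, $2mq=ka_0$.

Put $x=r^2$ and $a_2=ka_0+(k-1)(a_1-2m)$. Since $a_0>1>a_1$, the function $\zeta$ increases in $r$. At any point where $\rho(r)\ge r$, (19) gives

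$$\rho'(r)\le\frac{(a_0-a_1x)(a_0-a_2x)}{(a_0+a_1x)^2-4m^2x}. \tag{20}$$

The denominator is positive. The denominator minus the numerator equals $xE(x)$, where

$$E(x)=a_0(3a_1+a_2)-4m^2+a_1(a_1-a_2)x.$$

Using $m(k+2)=k$, we find $3a_1+a_2=4m$. Hence

$$E(0)=4m(a_0-m)>0.$$

Also, $a_0+a_1-2m=(1-m)(1-m+cm)>0$, so

$$E(1)=(a_0+a_1-2m)\big[a_0+a_1+2m+(k-1)(a_0-a_1)\big]>0.$$

Since $E$ is affine, it is positive on $[0,1]$. Thus $\rho'(r)<1$ wherever $\rho(r)\ge r$.

Suppose that $\rho(r_1)\ge r_1$ for some $r_1\in(0,1)$. The function $\rho(r)-r$ vanishes at zero and has a negative derivative at $r_1$. It therefore has a positive interior maximum on $[0,r_1]$. At that point, $\rho'=1$ and $\rho>r$, which is impossible.

So (18) is negative, and $\beta=0$ is optimal. Letting $\nu\to\infty$ for each fixed $\beta$ proves the Gaussian case.

*3) Necessity.* For $\nu<\infty$, we have $R'(0)=q/k$, and so

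$$\rho'(0)=\frac{kcm+(k+2)m}{kcm+k}.$$

This exceeds one when $m>k/(k+2)$.

For $\nu=\infty$, the weight is $e^{\kappa w}$ with $\kappa=kr/(1-mr^2)$. Expansion gives

$$\rho(r)=\frac\kappa k-\frac{\kappa^3}{k^2(k+2)}+O(\kappa^5)=r+\Big(m-\frac k{k+2}\Big)r^3+O(r^5).$$

In both cases, $m>k/(k+2)$ makes (18) positive for small $\beta>0$. ■

## Appendix B: Proof of Theorem 3

The failure for $1<\tau<3$ follows from Theorem 2. Let $m=1/\tau\le1/3$ and normalize $\mathbb E\|\mathbf y\|^2=m$. The event $\|\mathbf y\|=1$ has probability zero, because it is a level set of a convex function of $\mathbf z$ above its infimum.

Suppose that (14) fails. Shrinking $\mathbf y$ and applying Theorem 1 gives $h=\|\mathbf b+\mathbf vz\|$ with

$$\mathbb Eh^2<m,\qquad\mathbb P\{h>1\}>V_\infty(m). \tag{21}$$

Here $\mathbf v\ne\mathbf 0$, and $\{h\le1\}$ is a nondegenerate compact interval. Choose an affine coordinate $u$ in which this interval is $[-1,1]$. After reflections, $u=\sigma(\kappa+z)$ with $\sigma>0$ and $\kappa\ge0$. We show that $\mathbb Eu^2\le\mathbb Eh^2$. This contradicts (21), since $\{h>1\}=\{|u|>1\}$.

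A supporting functional of the unit ball at one endpoint equals $1$ there and lies in $[-1,1]$ at the other endpoint. Hence there are $a,a'\in[0,1]$ such that

$$h\ge a+(1-a)u\quad(u>0),\qquad h\ge a'+(1-a')|u|\quad(u<0). \tag{22}$$

Squaring gives

$$\mathbb Eh^2\ge\mathbb Eu^2+2a\,\mathbb E(u_+-u_+^2)+2a'\,\mathbb E(u_--u_-^2).$$

The ratio of the densities of $u$ and $-u$ is nondecreasing on $(0,\infty)$. Therefore $\mathbb Eu_-^2/\mathbb Eu_-\le\mathbb Eu_+^2/\mathbb Eu_+$, and it suffices to prove $\mathbb Eu_+^2\le\mathbb Eu_+$.

Suppose instead that $\mathbb Eu_+^2>\mathbb Eu_+$. Put $M_j(\kappa)=\mathbb E(\kappa+z)_+^j$ for $j=1,2$, and $\gamma=M_1^2/M_2$. Then $\sigma>M_1/M_2$ and $\mathbb Eu_+>\gamma(\kappa)$.

The derivative of $\gamma$ has the sign of $\mathbb P\{\kappa+z>0\}M_2-M_1^2$, which is nonnegative by the Cauchy-Schwarz inequality. Direct evaluation gives

$$\gamma(0)=1/\pi,\qquad\gamma(0.1)>0.34,\qquad M_1(0)>0.398,\qquad M_2(0.1)<0.586.$$

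Expanding the square in (22) produces a convex combination of three moments, so

$$\mathbb E\{h^2\mathbf 1_{\{u>0\}}\}\ge\min\big\{\mathbb P\{u>0\},\,\mathbb Eu_+,\,\mathbb Eu_+^2\big\}\ge\min\{1/2,\gamma(\kappa)\}.$$

Since $\mathbb Eh^2<1/3$, this forces $\kappa<0.1$. Hence $\sigma>0.398/0.586>2/3$, and

$$\mathbb P\{u<-1/2\}\ge\mathbb P\{z<-0.85\}>0.15.$$

On the event $u<-1/2$, (22) gives $h\ge1/2$. Consequently,

$$\mathbb Eh^2>\frac1\pi+\frac{0.15}4>\frac13,$$

which contradicts (21). ■
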